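# NOTE ON THE THRESHOLD FOR COUNTING NORMAL CLUSTERS BY CONSTRAINED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

Redner estimated the number of clusters by maximizing the unpenalized likelihood under lower bounds on the weights and on the separation of the components. We determine how fast these bounds may tend to zero without loss of strong consistency, for multivariate normal mixtures of bounded order whose unknown means and covariance matrices lie in the interior of a compact set. We also find, up to constants, the sample size needed to count the clusters uniformly over Redner's class.

*Key words and phrases.* Clustering, law of the iterated logarithm, maximum likelihood estimation, nonidentifiability, normal mixtures.

## 1. Introduction

Redner [17] extended the consistency theorem of Wald [19] to nonidentifiable models and used it to count clusters. His estimate maximizes the likelihood over mixtures of at most $m$ components whose weights are at least $\varepsilon_1$ and whose mutual separations are at least $\varepsilon_2$. Unlike later proposals (Leroux [13], Keribin [11]), it has no penalty. However, the true mixture must satisfy the constraints. Without prior knowledge one has to let $\varepsilon_1$ and $\varepsilon_2$ tend to zero, and the question is how fast.

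We answer this for Redner's main example, normal mixtures with unknown means and covariance matrices in a compact set. Separation is measured by the Bhattacharyya distance. If the true order is $m_0<m$ and the true components are interior points, the boundary between strong consistency and inconsistency lies at

$$\varepsilon_1\,\varepsilon_2^{\,m-m_0+1}\asymp\sqrt{(\log\log N)/N}.$$

Theorem 5 locates it exactly in terms of a Hellinger distance. For one component against two, the critical value of $N\varepsilon_1^2\varepsilon_2^4/\log\log N$ is $27/256$ in every dimension. Theorem 6 shows that, for small $\varepsilon_1,\varepsilon_2$, counting uniformly over the constrained class takes a sample of order $\varepsilon_1^{-2}\varepsilon_2^{-(4m-4)}$, and that Redner's estimate is optimal up to a logarithm. Along the way, Theorem 4 gives an almost sure rate in Redner's consistency theorem with no constraint on the weights. Throughout, $m$ and the dimension are fixed.

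The closest earlier results are these. Gassiat and van Handel [6] found the $\log\log N$ scale for penalized likelihood in location mixtures. Gassiat and Naulet [5] solved the uniform problem for closely spaced components with known common covariance, with explicit dependence on $m$ and the dimension. In our notation their sample size is $\varepsilon_1^{-2}\varepsilon_2^{-(2m-2)}$, so unknown covariances double the exponent of $\varepsilon_2$. Estimation rates that depend on the separation, for a common covariance, are given in [16] and [18].

With unknown covariances the strong identifiability of Chen [2] fails, because the normal density solves the heat equation. For this case Ho and Nguyen [9] and Manole and Ho [14] obtained rates when the fitted weights stay bounded away from zero. Their rates carry a power of $\log N$, and their exponent is defined by a polynomial system, which [9] solves for one and two surplus components. Moitra and Valiant [15] proved polynomial identifiability for any fixed order, and Hardt and Price [7] found sharp rates for two components. Our problem requires the exact dependence on a vanishing weight and a vanishing separation together, for every order.

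Write $\varphi_\theta$ for the normal density on $R^d$ with parameter $\theta=(\mu,\Sigma)$, and $|\cdot|$ for the Euclidean or Frobenius norm. Put

$$\rho(\theta,\theta')=\max\{|\mu-\mu'|,\ |\Sigma-\Sigma'|^{1/2}\},\qquad \beta(\theta,\theta')=-\log\int\sqrt{\varphi_\theta\varphi_{\theta'}},$$

and $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. Distances between parameters refer to the metric $\rho$ unless we say otherwise.

ASSUMPTION 1. The set $\Omega$ is a compact set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite, and it has nonempty interior.

The closed form of $\beta$ shows that on $\Omega$

$$c|\mu-\mu'|^2\le\beta(\theta,\theta')\le C\rho(\theta,\theta')^2.\tag{1}$$

Let $\Gamma$ be the set of densities $g=\sum_j\alpha_j\varphi_{\theta_j}$ with positive weights and at most $m$ distinct $\theta_j\in\Omega$. The number of terms is the *order* of $g$. Working with densities amounts to working in Redner's quotient space. Let $\Gamma(\varepsilon_1,\varepsilon_2)$ be the compact subset on which $\alpha_j\ge\varepsilon_1$ for all $j$ and $\beta(\theta_j,\theta_{j'})\ge\varepsilon_2$ for $j\ne j'$.

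ASSUMPTION 2. The observations $X_1,X_2,\ldots$ are independent with density $f=\sum_{i=1}^{m_0}\alpha_i^0\varphi_i\in\Gamma$ of order $m_0$. Here $\varphi_i=\varphi_{\theta_i^0}$, and each $\theta_i^0$ is interior to $\Omega$.

ASSUMPTION 3. The positive nonrandom numbers $\varepsilon_1=\varepsilon_1(N)$ and $\varepsilon_2=\varepsilon_2(N)$ tend to zero.

We write $\Gamma_N=\Gamma(\varepsilon_1(N),\varepsilon_2(N))$ and

$$s=m-m_0+1,\qquad L_N=\log\log N,\qquad r_N=\sqrt{L_N/N},\qquad \ell_N(g)=\sum_{i\le N}\log\frac gf(X_i).$$

The positive constants $c,C$ may change from line to line. They depend on $d$, $m$, $\Omega$ and, under Assumption 2, on $f$.

The following two theorems are known. The first is stated for the present case.

THEOREM 1. (Redner). *Under Assumptions 1 and 2 the maximum likelihood estimate over $\Gamma$ is strongly consistent. If $\varepsilon_1,\varepsilon_2$ are fixed and $f\in\Gamma(\varepsilon_1,\varepsilon_2)$, then with probability one the estimate over $\Gamma(\varepsilon_1,\varepsilon_2)$ eventually has order $m_0$.*

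THEOREM 2. (Kalai, Moitra and Valiant [10]). *A nonzero real linear combination of $n$ univariate normal densities with distinct variances has at most $2n-2$ real zeros.*

We also use two standard facts about sums $S_N$ of independent identically distributed centered vectors.

* In a separable Hilbert space, with finite second moment, $\limsup\|S_N\|/\sqrt{2NL_N}$ equals almost surely the largest standard deviation of a unit linear functional of one summand [12, Chapter 8].
* In finite dimension, with identity covariance and finite third moment, the normal approximation to $S_N/\sqrt N$ has error $O(N^{-1/2})$ uniformly over balls [1].

## 2. An inequality for combinations of normal densities

A *node* is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ any real symmetric matrix. Put $q_\theta(t)=\mu't+t'\Sigma t/2$. A *sum* is a function

$$\Phi(t)=\sum_{j=1}^n c_je^{q_{\theta_j}(t)}=\sum_k\Phi_kt^k,\qquad n\le 2m,$$

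where the $c_j$ are real and $k$ runs over multi-indices. The difference $M_g-M_{g'}$ of the moment generating functions of two members of $\Gamma$ is a sum. Let $w_k=|k|^{-|k|/2}$, where $|k|$ is the degree and $w_0=1$.

For distinct nodes the functions $e^{q_\theta}$ are linearly independent over the polynomials, as one sees by comparing their growth along a generic ray. Hence the derivatives $\partial^k\varphi_\theta$ of distinct normal densities are linearly independent.

The first lemma uses the method of the Bautin ideal; see Françoise and Yomdin [4].

LEMMA 1. *There is an integer $K\ge4m$ such that, for all $k$,*

$$\Phi_k=\sum_{|l|\le K}Q_{kl}(\theta_1,\ldots,\theta_n)\,\Phi_l .$$

*Here $Q_{kl}$ is a polynomial, homogeneous of degree $|k|-|l|$ when the entries of $\mu_j$ have degree one and those of $\Sigma_j$ degree two. The absolute values of its coefficients add up to at most $C^{|k|+1}w_k$.*

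PROOF. It suffices to take $n=2m$. Regard $\Phi_k$ as a polynomial in the $c_j$ and the nodes. It is linear in the former and homogeneous of degree $|k|$ in the latter. Its absolute coefficients add up to at most $n$ times the coefficient of $t^k$ in $\exp(S+S^2/2)$, where $S=t_1+\cdots+t_d$. By Cauchy's estimate with radius $|k|^{1/2}$, this is at most $C^{|k|+1}w_k$.

The ideal generated by all the $\Phi_k$ has a finite Gröbner basis $G_1,\ldots,G_p$ for a lexicographic order [3]. Choose $K$ so that each $G_i$ is a polynomial combination of the $\Phi_l$ with $|l|\le K$.

Give the variables values $z_1\gg z_2\gg\cdots\ge1$, and for $P=\sum P_ax^a$ put $[P]=\sum|P_a|z^a$. The values can be chosen so that the leading term $G_i^*$ of each $G_i$ satisfies $[G_i-G_i^*]\le[G_i^*]/2$. A step of the division algorithm cancels the leading term of $P$ by subtracting $uG_i$, where $u$ is a single term. It therefore lowers $[P]$ by at least $[u][G_i^*]/2$. Started at $\Phi_k$, the algorithm ends at zero, so

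$$\sum[u]\le C[\Phi_k]\le C^{|k|+1}w_k.$$

Now express the $G_i$ through the $\Phi_l$. In each resulting multiplier keep only the part which is free of the $c_j$ and has degree $|k|-|l|$. By homogeneity the identity is preserved. ∎

Put $\|\Phi\|=\max_{|k|\le K}|\Phi_k|$. Translating all nodes by a bounded node $\theta$ multiplies $\Phi$ by $e^{q_\theta}$, and so changes $\|\Phi\|$ by a bounded factor. If the nodes lie within $\tau\le1$ of the origin, Lemma 1 gives

$$|\Phi_k|\le Cw_k(C\tau)^{|k|-K}\|\Phi\|,\qquad |k|>K.\tag{2}$$

LEMMA 2. *Let $\varphi_*=\varphi_{\theta^*}$ be a normal density and let $\eta>0$. There are $\kappa,\tau,C>0$, depending also on $\theta^*$ and $\eta$, such that*

$$\sum_k\kappa^{|k|}w_k|\partial^k\varphi_*(x)|\le Ce^{\eta|x|^2}\varphi_*(x),$$

*and such that every sum with nodes within $\tau$ of the origin satisfies*

$$|\Phi_k|\le C(\kappa/2)^{|k|}w_k\|\Phi\|,\qquad \sum_jc_j\varphi_{\theta^*+\theta_j}=\sum_k\Phi_k(-\partial)^k\varphi_*.$$

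PROOF. We may decrease $\eta$ so that $e^{\eta|x|^2}\varphi_*$ has Gaussian tails. For $z$ in the complex polydisc of radius $R$ we have $|\varphi_*(x+z)|\le\varphi_*(x)e^{C(R|x|+R^2)}$. Cauchy's estimate with $R=|k|^{1/2}$, together with $k!\le w_k^{-2}$, gives

$$w_k|\partial^k\varphi_*|\le e^{\eta|x|^2+C|k|}\varphi_*.$$

The first assertion follows for small $\kappa$. The second follows from (2) when $C\tau\le\kappa/2$. The last series may therefore be integrated term by term against $e^{t'x}$, and both sides have the transform $\Phi e^{q_{\theta^*}}$. ∎

LEMMA 3. *If $\Phi$ has $n$ nodes, all within distance one of the origin, then $\|\Phi\|\le C\max_{|k|\le2n-2}|\Phi_k|$.*

PROOF. By restricting $\Phi$ to lines through the origin we may suppose that $d=1$. After a fixed dilation of $t$, the nodes lie within the distance $\tau$ of Lemma 2, applied with $\varphi_*$ standard normal and $\eta=1/4$.

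Suppose that along a sequence of sums $\|\Phi\|=1$, while $\Phi_k\to0$ for $k\le2n-2$. Pass to a subsequence on which every coefficient converges. By Lemma 2 the functions $F=\sum c_j\varphi_{\theta^*+\theta_j}$ converge pointwise, under a Gaussian envelope, to a limit $F_\infty$. The moments of $F_\infty$ up to order $2n-2$ vanish, but some moment of order at most $K$ does not.

By Theorem 2, for each $F$ there is a polynomial $P$ of degree at most $2n-2$ and unit coefficient norm with $PF\ge0$. If some variances coincide, perturb them and pass to the limit. A limit $P_\infty$ of these polynomials satisfies $P_\infty F_\infty\ge0$ and $\int P_\infty F_\infty=0$. Thus $F_\infty=0$ almost everywhere, a contradiction. ∎

LEMMA 4. *Suppose that the nodes lie within $R$ of the origin and are divided into groups at mutual distance at least $\delta>0$. Then the part of $\Phi$ belonging to any one group has norm at most $C(R,\delta)\|\Phi\|$.*

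PROOF. Take a sequence of counterexamples along which the nodes converge. Refine the groups according to the distinct limit nodes $\vartheta_p$, and call the corresponding parts $\Phi^p$. We may normalize so that $\max_p\|\Phi^p\|=1$ and $\|\Phi\|\to0$.

By (2), along a subsequence each $e^{-q_{\vartheta_p}}\Phi^p$ converges coefficientwise to a polynomial $P_p$, and these are not all zero. By Lemma 1 every coefficient of $\Phi$ tends to zero. Hence $\sum_pP_pe^{q_{\vartheta_p}}=0$, which is impossible. ∎

The next theorem is our main tool. Its proof descends through the scales of the configuration, in the spirit of Heinrich and Kahn [8].

THEOREM 3. *Let $\Phi$ have $n$ nodes within $R$ of the origin, and let $0<\delta\le1$. Suppose that the nodes indexed by a set $I$ are at distance at least $\delta$ from all the other nodes. Then*

$$\|\Phi\|\ge c(R)\,\delta^{2n-2}\Big|\sum_{j\in I}c_j\Big|.$$

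PROOF. We use induction on $n$. Since $\Phi_0=\sum c_j$, the assertion is clear if $I$ or its complement is empty. This covers $n=1$.

Otherwise the nodes have diameter $T\in[\delta,2R]$. Translate one node to the origin and write the resulting sum as $\Psi(Tt)$. The nodes of $\Psi$ have diameter one, so Lemma 3 gives

$$\|\Phi\|\ge c\max_{|k|\le2n-2}T^{|k|}|\Psi_k|\ge cT^{2n-2}\|\Psi\|.$$

They can be divided into two nonempty groups $J,J'$ at distance at least $1/n$. Lemma 4 and the induction hypothesis give

$$\|\Psi\|\ge c(\delta/T)^{2n-2}\Big(\Big|\sum_{I\cap J}c_j\Big|+\Big|\sum_{I\cap J'}c_j\Big|\Big).$$

Combining the two inequalities proves the theorem. ∎

We next construct extremal sums. Gauss quadrature is a familiar source of mixtures with matching moments; see Wu and Yang [20]. Here we need arbitrarily small weights and a choice of signs. We obtain both by deleting two of the quadrature points.

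LEMMA 5. *Let $n\ge3$, and let $x_1<\cdots<x_n$ be the zeros of the Hermite polynomial of degree $n$ for the standard normal weight. Delete two zeros and let $J$ index the others. For small $\omega>0$ there is a sum*

$$\omega\Psi_\omega(t)=\sum_{j\in J}\omega p_je^{a_jt-t^2/2}+(1-\omega b_0)e^{-\omega(b_1t+t^2)}-1\tag{3}$$

*such that $\Psi_\omega(t)=A_\omega t^{2n-2}+O(t^{2n-1})$. As $\omega\to0$, the numbers $p_j,a_j,b_0,b_1$ and every Taylor coefficient of $\Psi_\omega$ converge. Moreover $a_j\to x_j$ and $A_\omega\to A_0\ne0$. The limit of $p_j$ is negative if $x_j$ lies between the deleted zeros, and positive otherwise.*

PROOF. Let $Y$ be standard normal, let $\lambda_j>0$ be the Gauss weights, and let $Q$ be the monic quadratic vanishing at the deleted zeros. The quadrature is exact up to degree $2n-1$, and it is not exact for any polynomial of degree $2n$. Apply it to $Q(x)e^{tx}$ and multiply by $e^{-t^2/2}$. This gives

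$$\sum_J\lambda_jQ(x_j)e^{x_jt-t^2/2}-EQ(Y+t)=A_0t^{2n-2}+O(t^{2n-1}),\qquad A_0\neq0.$$

The function $\Psi_\omega$ defined by (3) extends analytically to $\omega=0$. There it equals the left side above if $p_j=\lambda_jQ(x_j)$, $a_j=x_j$ and $b_0+b_1t+t^2=EQ(Y+t)$.

It remains to apply the implicit function theorem to the first $2n-2$ coefficients of $e^{t^2/2}\Psi_\omega$, in the $2n-2$ unknowns $p_j,a_j,b_0,b_1$. At $\omega=0$ the columns of the Jacobian represent the functionals

$$P(x_j),\qquad p_jP'(x_j),\qquad -EP(Y),\qquad -E[YP(Y)]$$

on polynomials $P$ of degree at most $2n-3$. Suppose that they all vanish at $P$. Then $P=\pi^2l$, where $\pi=\prod_J(x-x_j)$ and $l$ has degree at most one. Also $E[\pi(Y)^2l(Y)^2]=0$. So $P=0$, and the Jacobian is invertible. ∎

## 3. An extension of Redner's consistency theorem

Assumptions 1 and 2 are in force in this section. Put $D(g)=\|M_g-M_f\|$. Moments are bounded over $\Omega$, so the Cauchy–Schwarz inequality gives

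$$\|M_g-M_{g'}\|\le CH(g,g')\tag{4}$$

for mixtures over $\Omega$ of any order. Let $\rho_j$ be the distance from $\theta_j$ to the nearest true parameter. Let $I_i$ be the set of $j$ for which this parameter is $\theta_i^0$, with ties broken arbitrarily. We measure the error of $g$ by

$$\mathcal L(g)=\sum_j\alpha_j\rho_j^{2s}+\sum_i\Big|\sum_{j\in I_i}\alpha_j-\alpha_i^0\Big|.$$

Choose $A$ so that, for large $\nu$, every $\varphi_\theta$ with $\theta\in\Omega$ has mass at most $\nu^{-3}$ outside $B_\nu=\{|x|^2\le A\log\nu\}$. Choose $\eta\le1/(8A)$ with $Ee^{4\eta|X_1|^2}<\infty$. Take $\kappa$ and $\tau$ so that Lemma 2 holds at every $\theta_i^0$, and so that the true parameters are more than $3\tau$ apart. The vector

$$Z(x)=\big(\kappa^{|k|}w_k(-\partial)^k\varphi_i(x)/f(x)\big)_{i,k}$$

then lies in $\ell^2$, with norm at most $V(x)=Ce^{\eta|x|^2}$. We take $V\ge1$.

Given $g\in\Gamma$, divide $(0,\tau]$ into $m+1$ equal intervals, open on the left, and take the last one which contains no $\rho_j$. Call a component *near* if $\rho_j$ lies below this interval, and *far* otherwise. The near components in $I_i$ form *cluster* $i$. Put

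$$\Phi^i=\sum_{j\text{ in cluster }i}\alpha_je^{q_{\theta_j-\theta_i^0}}-\alpha_i^0,\qquad b(g)=\big(\Phi^i_k/(\kappa^{|k|}w_k)\big)_{i,k}.$$

By Lemma 2,

$$g/f-1=\langle b(g),Z\rangle+\sum_{j\text{ far}}\alpha_j\varphi_{\theta_j}/f.\tag{5}$$

LEMMA 6. *For $g\in\Gamma$, each $\|\Phi^i\|$, the norm of $b(g)$, the total far weight and $\mathcal L(g)$ are at most $CD(g)$. If $D(g)$ is small enough, every cluster is nonempty.*

PROOF. The clusters, each taken with its true parameter, and the set of far components form groups at mutual distance at least $\tau/(m+1)$. Lemma 4 therefore bounds $\|\Phi^i\|$ and the far weight, and Lemma 2 bounds $b(g)$. Since $\Phi^i_0$ is the weight of cluster $i$ minus $\alpha_i^0$, this proves the last assertion and bounds the second sum in $\mathcal L$.

For the first sum we may suppose that $D(g)$ is small, so that each cluster has at most $s$ components. Let $j$ belong to cluster $i$, with $\rho_j>0$. Among the parameters of the cluster and $\theta_i^0$, join two whenever their distance is less than $\rho_j/s$. The connected component of $\theta_j$ does not contain $\theta_i^0$, so all its coefficients are positive. Theorem 3 with $n\le s+1$ gives $\|\Phi^i\|\ge c\alpha_j\rho_j^{2s}$. ∎

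THEOREM 4. *If Assumptions 1 and 2 hold, there is a constant $C$ with the following property. With probability one, for all large $N$, every $g\in\Gamma$ with $\ell_N(g)\ge0$ satisfies*

$$D(g)+\mathcal L(g)\le C\sqrt{(\log\log N)/N}.$$

The ratios $\varphi_\theta/f$ need not be square integrable. This is why the far components are treated separately.

PROOF. Let $\nu$ be a large power of two, and consider $\nu\le N\le2\nu$. Put $t=Mr_\nu$, where the constant $M$ will be chosen large. For $g$ with $D(g)\ge t$ let

$$\bar g=f+t(g-f)/D(g).$$

This is a convex combination of $f$ and $g$, and $H(\bar g,f)\ge ct$ by (4). By concavity, $\ell_N(g)\ge0$ implies $\ell_N(\bar g)\ge0$. We show that the latter fails for all such $g$ and $N$, outside events whose probabilities are summable over $\nu$. We may assume that $X_1,\ldots,X_{2\nu}\in B_\nu$.

By (5),

$$\bar g/f=1+tv+tz,\qquad |v|\le CV,\qquad z=\sum_{\rm far}\xi_j\varphi_{\theta_j}/f,$$

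where $0\le\xi_j=\alpha_j/D(g)\le C$. On $B_\nu$ we have $tV=o(1)$, and $\varphi_\theta/f\le\nu^{A'}$ for a constant $A'$.

*Partitions.* Describe $g$ by its order, its division into clusters and far components, and the following real coordinates:

* the entries of the $\theta_j$;
* the numbers $\Phi^i_l/D(g)$ for $|l|\le K$;
* the numbers $\log(\xi_j+\nu^{-A'})$.

A grid of mesh $\zeta\le(\log\nu)^{-4}$ in these coordinates divides the densities $g$ into at most $(\zeta^{-1}\log\nu)^C$ cells. This $C$ does not depend on $M$.

By Lemma 1 and the choice of $\tau$, the function $Q_{kl}/(\kappa^{|k|}w_k)$ and its gradient are $O((1+|k|)2^{-|k|})$ for nodes within $\tau$ of the origin. Hence $b(g)/D(g)$ is a Lipschitz function of the coordinates. Also, for $x\in B_\nu$, $\log\varphi_\theta(x)$ is $C\log\nu$-Lipschitz in the entries of $\theta$. So for $g,g_1$ in one cell we have, on $B_\nu$,

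$$|v-v_1|\le C\zeta V,\qquad |z-z_1|\le C\zeta(\log\nu)(z_1+1).$$

Put $u=\bar g_1/f-1$ and $W=tV+\min(1,|u|)$. Since $\bar g_1/f\ge\frac12+tz_1$ on $B_\nu$, it follows that

$$|\bar g/\bar g_1-1|\le C\zeta(\log\nu)W\quad\text{on }B_\nu.\tag{6}$$

We use coarse cells with $\zeta=(\log\nu)^{-4}$ and subdivide them into fine cells with $\zeta=\nu^{-2}$. Fix a representative of each cell.

*Coarse cells.* Let $g_1$ be a coarse representative and $h=H(\bar g_1,f)$. The sequence $e^{\ell_N(\bar g_1)/2}(1-h^2/2)^{-N}$ is a martingale of mean one. By the maximal inequality,

$$\ell_N(\bar g_1)\le-\nu h^2/2\quad\text{for all }N\ge\nu,\tag{7}$$

except with probability $e^{-\nu h^2/4}\le(\log\nu)^{-cM^2}$. There are at most $(\log\nu)^C$ coarse cells. For large $M$ these probabilities are therefore summable over cells and powers of two.

*Fine cells.* Let $g_2$ be a fine representative in the cell of $g_1$, and put $Y=1_{B_\nu}\log(\bar g_2/\bar g_1)$. We have $E[|u|\min(1,|u|)]\le Ch^2$, $t\le Ch$, and $tV\le1$ on $B_\nu$. Separating the cases $|u|\le1$ and $|u|>1$ gives

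$$EW^2+E[1_{B_\nu}W|u|]\le Ch^2.$$

Using $\log x\le x-1$ and (6), we find

$$EY\le\int_{B_\nu}(f-\bar g_1)\frac{\bar g_2-\bar g_1}{\bar g_1}+\int_{B_\nu}(\bar g_2-\bar g_1)\le\frac{Ch^2}{(\log\nu)^{3}}+\nu^{-3}.$$

Also $|Y|\le C(\log\nu)^{-3}W$, and $W\le2$ on $B_\nu$. Hence $Ee^{Y\log\nu}\le e^{h^2}$ for large $\nu$. The maximal inequality now gives

$$\sum_{i\le N}Y(X_i)\le\nu h^2/4\quad\text{for all }N\le2\nu,\tag{8}$$

except with probability $\exp\{\nu h^2(2-\frac14\log\nu)\}$. Since $\nu h^2\ge cM^2L_\nu\to\infty$, this is eventually below every negative power of $\nu$. There are only $\nu^C$ fine cells, so these probabilities are summable too.

Finally, (6) gives $\ell_N(\bar g)-\ell_N(\bar g_2)\le1$ for $g$ in the fine cell of $g_2$. Together with (7) and (8) this yields $\ell_N(\bar g)\le1-\nu h^2/4<0$. The Borel–Cantelli lemma and Lemma 6 complete the proof. ∎

This should be compared with [9]. The exponent used there is the least $r$ such that

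$$\sum_{j\le s}p_j(e^{a_jt+b_jt^2}-1)=O(t^{r+1}),\qquad p_j>0,$$

forces every $a_j$ to vanish. Lemmas 1, 3 and 5 show that $r=2s$. That value alone follows quickly from Theorem 2 and Gauss quadrature. The point of Theorem 4 is that it holds without a lower bound on the weights, and on the scale of the iterated logarithm.

## 4. Applications to cluster analysis

For $m_0<m$ let

$$H_N=\min\{H(g,f):\ g\in\Gamma_N\text{ has order greater than }m_0\}.$$

THEOREM 5. *Let Assumptions 1–3 hold, with $m_0<m$.*

(a) *For large $N$, $\ c\,\varepsilon_1\varepsilon_2^s\le H_N\le C\,\varepsilon_1\varepsilon_2^s$.*

(b) *If $\liminf NH_N^2/\log\log N>2$, then with probability one, for all large $N$, every maximizer of the likelihood over $\Gamma_N$ has order $m_0$.*

(c) *If $\limsup NH_N^2/\log\log N<2$, then with probability one, for infinitely many $N$, every maximizer has order greater than $m_0$.*

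For example, $\varepsilon_1=N^{-a}$ and $\varepsilon_2=N^{-b}$ with $a,b>0$ give a strongly consistent count if and only if $a+(m-m_0+1)b<\frac12$.

We need two more lemmas. Let $\mathcal V$ be the space of mean zero combinations of the functions $\partial^k\varphi_i/f$ with $|k|\le K$, equipped with the norm $\|\cdot\|_f$ of $L^2(f)$. Let $\mathcal V_0$ be the subspace which uses only $|k|\le2$, and let $\Pi$ be the orthogonal projection onto it. Define $x_N\in\mathcal V$ by

$$\langle x_N,y\rangle_f=(2NL_N)^{-1/2}\sum_{i\le N}y(X_i),\qquad y\in\mathcal V.$$

By the law of the iterated logarithm, $\limsup\|x_N\|_f=1$ almost surely.

Call a sequence or subsequence $g_N\in\Gamma$ *local* if $\max_j\rho_j\to0$ and $D(g_N)=O(r_N)$. All its components are eventually near. Its *direction* is the bounded sequence $y_N=U(g_N)/r_N$ in $\mathcal V$, where

$$U(g)=\sum_i\sum_{|k|\le K}\Phi^i_k(-\partial)^k\varphi_i/f.$$

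LEMMA 7. *If $\max_j\rho_j\to0$ and $D(g)\to0$, then*

$$2H(g,f)=\|U(g)\|_f+o(D(g)).\tag{9}$$

*With probability one, simultaneously for all local sequences,*

$$\ell_N(g_N)/L_N=\sqrt2\,\langle x_N,y_N\rangle_f-\tfrac12\|y_N\|_f^2+o(1).\tag{10}$$

PROOF. Put $u=g/f-1$. By (2) and (5), $u=U(g)+\langle b',Z\rangle$, where $b'$ has norm $o(D(g))$ and involves only coordinates with $|k|>K$. Also $|u|\le CD(g)V$. Since $|\sqrt{1+u}-1-u/2|\le u^2/2$ and $EV^4<\infty$, we obtain (9).

The coordinates of $Z$ with $k\ne0$ have mean zero. For a local sequence, the law of the iterated logarithm in $\ell^2$ therefore gives $\sum_{i\le N}\langle b',Z(X_i)\rangle=o(L_N)$. Thus

$$\sum_{i\le N} u(X_i)=L_N\{\sqrt2\langle x_N,y_N\rangle_f+o(1)\}.$$

The strong law, applied to powers of $V$ and to products from a basis of $\mathcal V$, gives

$$\sum_{i\le N} u(X_i)^2=L_N\{\|y_N\|_f^2+o(1)\},\qquad\sum_{i\le N}|u(X_i)|^3=o(1).$$

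Expanding $\log(1+u)$ proves (10). ∎

LEMMA 8. *Let $g_N\in\Gamma_N$ be local with direction $y_N$, and let $z_N\in\mathcal V_0$ be bounded. For large $N$ there are $g_N'\in\Gamma_N$, of the same orders, which form a local sequence with direction $y_N+z_N+o(1)$.*

PROOF. Write

$$z_N=\sum_i\{\delta_i+\alpha_i^0q_{\vartheta_i}(-\partial)\}\varphi_i/f,$$

with bounded numbers $\delta_i$ adding up to zero and bounded nodes $\vartheta_i$. In cluster $i$ multiply the weights by $1+r_N\delta_i/\alpha_i^0$. Replace each parameter $\theta_i^0+(a,B)$ by

$$\theta_i^0+r_N\vartheta_i+(\lambda_Na,\lambda_N^2B),$$

where $\lambda_N>1$ tends to one. Then $\Phi^i(t)$ becomes

$$(1+r_N\delta_i/\alpha_i^0)\,e^{r_Nq_{\vartheta_i}(t)}\{\alpha_i^0+\Phi^i(\lambda_Nt)\}-\alpha_i^0.$$

This differs from $\Phi^i+r_N(\delta_i+\alpha_i^0q_{\vartheta_i})$ by $o(r_N)$ in each coefficient.

It remains to meet the constraints. As $\theta,\theta'\to(\mu^0,\Sigma^0)$ with $\theta-\theta'=(a,B)$,

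$$\beta(\theta,\theta')=(1+o(1))\Big\{\tfrac18a'(\Sigma^0)^{-1}a+\tfrac1{16}\operatorname{tr}\big[((\Sigma^0)^{-1}B)^2\big]\Big\}.$$

Within a cluster, our change multiplies the expression in braces by at least $\lambda_N^2$. So the separation is preserved if $\lambda_N\to1$ slowly enough. Different clusters stay a fixed distance apart, and all parameters stay in $\Omega$.

Finally, raise to $\varepsilon_1$ any weight which has fallen below it, and restore total mass one by adjusting the largest weight. These changes are $O(\varepsilon_1r_N+r_N^2)=o(r_N)$. ∎

PROOF OF THEOREM 5. (a) If $g\in\Gamma_N$ has order greater than $m_0$, two of its components lie in the same $I_i$. By (1), one of them has $\rho_j^2\ge c\varepsilon_2$. Hence $\mathcal L(g)\ge c\varepsilon_1\varepsilon_2^s$, and the lower bound follows from Lemma 6 and (4).

For the upper bound use Lemma 5 with $n=s+1$. Delete two adjacent zeros, including $0$ if it is a zero. Then the limits of the $p_j$ are positive and those of the $a_j$ are distinct and nonzero. For small $\omega$ and $T$ define $g_{\omega,T}$ by

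$$M_{g_{\omega,T}}(t)=M_f(t)+\alpha_1^0e^{q_{\theta_1^0}(t)}\,\omega\Psi_\omega(Tt_1).$$

This replaces the first true component by $s$ components. Their weights are at least $c\omega$, and their means are at least $cT$ apart. So $g_{\omega,T}$ has order $m$. By (1) there is a constant $C_1$ such that it lies in $\Gamma_N$ whenever $\omega\ge C_1\varepsilon_1$ and $T^2\ge C_1\varepsilon_2$. As $\omega,T\to0$,

$$D(g_{\omega,T})=O(\omega T^{2s}),\qquad U(g_{\omega,T})=\omega T^{2s}(y^*+o(1)),\tag{11}$$

where $y^*=\alpha_1^0A_0\,\partial_1^{2s}\varphi_1/f$. Now (9) gives the upper bound.

(b) Eventually $f\in\Gamma_N$, so Theorem 4 applies to every maximizer. By Lemma 6 its order is eventually at least $m_0$.

Suppose that maximizers $g_N$ have larger order for infinitely many $N$. By (a) and the hypothesis, $\varepsilon_1\varepsilon_2^s\ge cr_N$. Theorem 4 then gives

$$\max_j\rho_j^{2s}\le Cr_N/\varepsilon_1\le C\varepsilon_2^s\to0.\tag{12}$$

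So $g_N$ is local. Let $y_N$ be its direction and $y_N^\perp=y_N-\Pi y_N$. Lemma 8 with $z_N=-\Pi y_N$, together with (9), shows that

$$\|y_N^\perp\|_f\ge2H_N/r_N-o(1).\tag{13}$$

Hence $\liminf\|y_N^\perp\|_f>2\sqrt2$. Split (10) into its parts in $\mathcal V_0$ and in the orthogonal complement. For large $N$ this gives

$$\ell_N(g_N)/L_N\le\|\Pi x_N\|_f^2+\|y_N^\perp\|_f\big(\sqrt2-\tfrac12\|y_N^\perp\|_f\big)+o(1)\le\|\Pi x_N\|_f^2-\epsilon$$

with some fixed $\epsilon>0$. On the other hand, apply Lemma 8 to the constant sequence $f$ with $z_N=\sqrt2\,\Pi x_N$. It yields members of $\Gamma_N$ with $\ell_N/L_N=\|\Pi x_N\|_f^2+o(1)$. This contradicts maximality.

(c) We first find $\epsilon>0$, a nonrandom local sequence $g_N\in\Gamma_N$ of orders greater than $m_0$, and nonrandom $x_N^*\in\mathcal V$ such that, for large $N$,

$$\Pi x_N^*=0,\qquad\|x_N^*\|_f\le1-\epsilon,\qquad\sqrt2\langle x_N^*,y_N\rangle_f-\tfrac12\|y_N\|_f^2\ge\epsilon.\tag{14}$$

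Since $2s>2$, linear independence gives $y^*\notin\mathcal V_0$. Let $x^*$ have norm $\frac12$ and point along $y^*-\Pi y^*$. Fix $c_1>0$ so small that

$$\sqrt2\langle x^*,c_1y^*\rangle_f>\tfrac12\|c_1y^*\|_f^2.$$

Put $t_N=c_1r_N$ and $e_N=(C_1\varepsilon_2)^s$, and divide the indices $N$ into two classes.

If $C_1\varepsilon_1e_N\le t_N$, take $x_N^*=x^*$ and $g_N=g_{\omega,T}$, where

$$\omega=\max\{C_1\varepsilon_1,\ \min(t_N^{1/2},\,t_N/e_N)\},\qquad T^{2s}=t_N/\omega.$$

Then $\omega$ and $T$ tend to zero, $\omega\ge C_1\varepsilon_1$ and $T^2\ge C_1\varepsilon_2$. So $g_N\in\Gamma_N$, and (11) gives (14).

Otherwise let $g_N$ attain $H_N$. Then $D(g_N)=O(r_N)$ by (4), and Lemma 6 gives (12), so $g_N$ is local. By (9), $\|y_N\|_f=2H_N/r_N+o(1)$. By (a) and the hypothesis, this stays in a compact subinterval of $(0,2\sqrt2)$. Inequality (13) forces $\Pi y_N\to0$. Hence (14) holds for small $\epsilon$, with $x_N^*=(1-\epsilon)y_N^\perp/\|y_N^\perp\|_f$.

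Next we show that, for any $\delta>0$, almost surely $\|x_N-x_N^*\|_f\le\delta$ infinitely often. Let $N_j=p^j$, where the integer $p$ satisfies $1-1/p\ge(1-\epsilon)^2$ and $p^{-1/2}<\delta/2$. The observations up to $N_{j-1}$ eventually contribute less than $\delta/2$ to $x_{N_j}$ in norm. The contributions of the blocks $(N_{j-1},N_j]$ are independent.

For a standard normal vector $G$ and a centered ball $B$, symmetry gives $P(G\in a+B)\ge e^{-|a|^2/2}P(G\in B)$. By the normal approximation, the contribution of block $j$ therefore lies within $\delta/2$ of $x_{N_j}^*$ with probability at least

$$\tfrac12e^{-L_{N_j}}-O(N_j^{-1/2})=\frac1{2j\log p}-O(N_j^{-1/2})$$

for large $j$. These bounds have infinite sum, so the second Borel–Cantelli lemma applies.

Choose $\delta$ small. By (10) and (14), $\ell_N(g_N)\ge\epsilon L_N/2$ at all large times at which $\|x_N-x_N^*\|_f\le\delta$.

Now consider any $g\in\Gamma$ of order at most $m_0$ with $\ell_N(g)\ge0$. By Theorem 4 and Lemma 6 it has exactly one component in each cluster. The coefficients of $\Phi^i$ of degrees 0, 1 and 2 show that its weights, means and covariances differ from the true ones by $O(r_N)$. So such densities form local sequences, with directions within $o(1)$ of $\mathcal V_0$. At the times in question (10) gives

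$$\ell_N(g)/L_N\le\|\Pi x_N\|_f^2+o(1)\le\delta^2+o(1)<\epsilon/2.$$

Thus $g_N$ has greater likelihood than every mixture of order at most $m_0$. ∎

Two consequences may be noted. First, the single condition $\varepsilon_1\varepsilon_2^m/r_N\to\infty$, with Assumption 3, makes the count strongly consistent for every $f$ satisfying Assumption 2. The case $m_0=m$ follows from Theorem 4 and Lemma 6.

Second, the bound $m$ cannot simply be dropped. Suppose that it is, and that $\varepsilon_1\to0$ and $\varepsilon_2\le N^{-b}$ for some $b>0$. The proof of (c), with any $s>1/(2b)$, shows that almost surely the order is overestimated infinitely often.

For one component against two the constant can be computed.

COROLLARY. *Let Assumptions 1–3 hold with $m_0=1$ and $m=2$. Then $H_N^2\sim\frac{512}{27}\varepsilon_1^2\varepsilon_2^4$. Hence the critical value of $N\varepsilon_1^2\varepsilon_2^4/\log\log N$ is $27/256$.*

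PROOF. By affine invariance take $f$ standard normal, so that $\|U(g)\|_f^2=\sum_{|k|\le K}k!\,(\Phi^1_k)^2$. Let $g$ attain $H_N$. Let $p$ be its smaller weight, and let $(a,B)$ be the parameter of that component minus the parameter of the other.

Theorem 5(a), Lemma 6 and (4) give $\mathcal L(g)=O(\varepsilon_1\varepsilon_2^2)$. Together with the constraints this implies

$$\max_j\rho_j\to0,\qquad\varepsilon_1\le p\le C\varepsilon_1,\qquad |B|=O(\varepsilon_2),\qquad(8+o(1))\varepsilon_2\le|a|^2\le C\varepsilon_2.$$

Up to $O(D(g)^2)$, the terms of degree three and four of $\Phi^1$ are those of $\log(1+\Phi^1)$, and hence those of $\log(1-p+pe^{q_{(a,B)}})$. Write $u=a't$ and $v=t'Bt$. These terms are

$$p\Big(\frac{uv}2+\frac{u^3}6\Big)+o(p\varepsilon_2^{3/2}),\qquad p\Big(\frac{v^2}8+\frac{u^2v}4+\frac{u^4}{24}\Big)+o(p\varepsilon_2^2).$$

The first must be $O(p\varepsilon_2^2)$, so $v=-u^2/3+o(\varepsilon_2)$. The second is then $-pu^4/36+o(p\varepsilon_2^2)$. By (9),

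$$4H_N^2\ge(1+o(1))\frac{24p^2|a|^8}{36^2}\ge(1+o(1))\frac{8^4}{54}\,\varepsilon_1^2\varepsilon_2^4.$$

For $g_{\omega,T}$ only the term of degree four matters, by (11). Choosing $\omega$ and $T$ so that both constraints hold with equality attains the bound. ∎

We turn to the uniform problem, in which the true density may be any member of the constrained class.

THEOREM 6. *Let Assumption 1 hold and let $m\ge2$. There are $\varepsilon_0,c,C>0$, depending only on $d$, $m$ and $\Omega$, such that the following hold for all $N$ and all $0<\varepsilon_1,\varepsilon_2\le\varepsilon_0$. Put $\Delta=\varepsilon_1\varepsilon_2^{2m-2}$.*

(a) *For every true density in $\Gamma(\varepsilon_1,\varepsilon_2)$, the maximum likelihood estimate over this class has the wrong order with probability at most $\Delta^{-C}e^{-cN\Delta^2}$.*

(b) *There is an estimate of the order whose error probability is at most $C/(N\Delta^2)$ throughout the class.*

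(c) *Every estimate of the order has error probability at least $\frac14e^{-CN\Delta^2}$ at some member of the class.*

PROOF. Take two members $g,g'$ of the class with different orders. By (1), the parameters of each are at mutual distance at least $\delta=c\sqrt{\varepsilon_2}$. Each parameter of the smaller mixture is at distance less than $\delta/2$ from at most one parameter of the larger. So some parameter of the larger mixture is at distance at least $\delta/2$ from all the others in both mixtures. Theorem 3 with $n\le2m-1$, and (4), give

$$CH(g,g')\ge\|M_g-M_{g'}\|\ge c\Delta.\tag{15}$$

(a) Let $f$ be the true density. Mixture densities of a given order are Lipschitz in their weights and parameter entries, with an integrable Lipschitz constant $G(x)$. Divide the members of the class having the wrong order into at most $\Delta^{-C}$ cells of Euclidean diameter $\Delta^6$. The densities in a cell with representative $g$ are all at most $u=g+\Delta^6G$. By (15), for small $\varepsilon_0$,

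$$\int\sqrt{uf}\le1-\tfrac12H^2(g,f)+C\Delta^3\le1-c\Delta^2.$$

Apply Markov's inequality to $\prod_{i\le N}\sqrt{u/f}(X_i)$ and add over the cells.

(b) Choose a member of the class whose moments up to degree $K$ are nearest to the empirical moments, and report its order. By (15), an error requires some empirical moment to deviate from its mean by at least $c\Delta$. Chebyshev's inequality gives the bound.

(c) Use Lemma 5 with $n=2m-1$, deleting $x_m=0$ and $x_n$. Then $m-1$ of the $p_j$ are positive and $m-2$ are negative. So (3) has $m$ positive and $m-1$ negative terms. The two parts have the same total weight, namely $1+O(\omega)$.

Replace $t$ by $Tt_1$, translate the nodes by an interior point $\theta^*$ of $\Omega$, and normalize the two parts. Take $\omega=C_1\varepsilon_1$ and $T^2=C_1\varepsilon_2$ with $C_1$ large. For small $\varepsilon_0$ we obtain members $g,g'$ of the class, of orders $m$ and $m-1$, with $g'\ge\varphi_*/2$.

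Lemma 2, with small $\eta$, gives

$$|g-g'|\le C\omega T^{4m-4}e^{\eta|x|^2}\varphi_*.$$

Hence $H^2(g,g')\le\int(g-g')^2/g'\le C\Delta^2$. By the Cauchy–Schwarz inequality, the two error probabilities of any test between $g$ and $g'$ add up to at least $\frac12(1-H^2(g,g')/2)^{2N}$. This proves (c). ∎

Thus the sample size needed to count the clusters with error probability at most $1/8$ is of exact order $\varepsilon_1^{-2}\varepsilon_2^{-(4m-4)}$. Redner's estimate attains it within a factor $\log(1/\Delta)$, and its error exponent has the best possible order. The compactness arguments of Section 2 do not show how the constants depend on $m$ and $d$, and Theorem 5 does not decide the case in which $NH_N^2/\log\log N$ tends to 2 or oscillates across it.
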